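\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OP}{O_{\mathbb{P}}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\title{A short proof of the convergence rates of negative power variation estimators for linear multifractional stable processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
T.T.N. Dang proved that negative power variations of a linear multifractional stable process give consistent estimators, with explicit rates, of the value $H(t_0)$ of its multifractional function and of its stability index $\alpha$. We give a short, self-contained proof which treats all $0<\alpha\le 2$ at once. It bounds the standard deviation of the variation by a single $L^2$ norm, which is then estimated by the triangle inequality. For $\alpha=2$ we recover Dang's rate. For $\alpha<2$ we obtain a strictly better rate, except where Dang's is already the inverse square root of the number of observations used, in which case the two agree.
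\end{abstract}

\tableofcontents

\section{Introduction}

A multifractional process models a signal whose roughness changes with time, by letting the Hurst index of a self-similar process be a function $H(t)$. The Gaussian example, multifractional Brownian motion, goes back to \cite{BJR,PLV}. Its heavy-tailed counterpart, linear multifractional stable motion \cite{FLV,StT}, has the stability index $\alpha$ as a second unknown.

In the Gaussian case, $H(t_0)$ can be recovered from localized quadratic variations \cite{BCI}. In the stable case, A. Ayache and J. Hamonier \cite{AH} used wavelets, assuming $\alpha>1$ and $H>1/\alpha$. Powers of order $\beta\in(-1/2,0)$ have a finite variance whatever $\alpha$ is. T.T.N. Dang and J. Istas \cite{DI} used this to estimate $\alpha$ and a constant $H$; limit laws for constant $H$ can be found in \cite{MOP}. Dang \cite{Dang} localized these estimators and obtained their rates for multifractional processes.

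The proof in \cite{Dang} bounds covariances pair by pair, once for $\alpha=2$ and once for $\alpha<2$. It imports a kernel estimate from \cite{Istas} and two covariance inequalities, one Gaussian and one stable, from \cite{DI}. The stable one \cite[Theorem 4.2]{DI} is proved by regularizing Fourier transforms of tempered distributions and estimating a double integral over four regions, following V. Pipiras, M.S. Taqqu and P. Abry \cite{PTA}. An inequality of this type can also be extracted from the work of Y. Chang and Q. Chen \cite{CC} on maximal correlation, which rests on the martingale representation theorem for L\'evy processes.

Our purpose is to prove the main results of \cite{Dang}, its Theorems 2.1, 2.2 and 2.3, without these tools. Two observations make this possible.
\begin{enumerate}
\item To bound a variance, one needs only \emph{upper} bounds on covariances. Since $|x|^\beta$ is a positive mixture of Gaussian functions, such a bound follows from a pointwise bound on the joint characteristic function, and the resulting integral factorizes exactly (Lemma \ref{lem:product}).
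\item If these bounds are summed \emph{before} $H$ is replaced by $H(t_0)$, their sum is the square of one $L^2$ norm (Lemma \ref{lem:variance}). The triangle inequality then handles the replacement. This loses less than a pairwise treatment, and so the Gaussian case needs no separate argument.
\end{enumerate}
The only facts about stable integrals that we use are their linearity and their characteristic function.

Several ingredients are not new. The estimators, and the plan of comparing with constant $H$, are those of \cite{Dang}. The dependence measure $\int|fg|^{\alpha/2}$ and the first inequality in \eqref{eq:lower} appear in \cite[Lemma 3.1 and (3.7)]{PTA}, where that lemma is attributed to Delbeke and Segers. A. Koldobsky and S. Montgomery-Smith \cite{KM} compared characteristic functions to bound covariances of positive definite functions of stable variables from below. The Gaussian mixture formula is standard in work on Gaussian product inequalities, see e.g.\ \cite{ZZHS}. Lemma \ref{lem:freeze} repeats an argument of \cite[Theorem 7.4]{FLV}, also used in \cite{Dang}.

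Section \ref{sec:main} defines the estimators, states the results and compares them with those of \cite{Dang}. Section \ref{sec:proofs} contains four lemmas, followed by the proofs of the theorems.

\section{Settings and main results}\label{sec:main}

Fix $0<\alpha\le2$ and write $\|f\|_\alpha=(\int_\R|f|^\alpha)^{1/\alpha}$. Let $M_\alpha$ be a symmetric $\alpha$-stable random measure with Lebesgue control measure. The integral $I(f)=\int_\R f\,dM_\alpha$ is linear in $f\in L^\alpha(\R)$ and satisfies (see \cite[Chapter 3]{ST})
\begin{equation}\label{eq:cf}
\E e^{iI(f)}=e^{-\|f\|_\alpha^\alpha}.
\end{equation}

\begin{defn}
Given a nondegenerate interval $U$ and a function $H:U\to(0,1)$, put
\[
X(t)=I(\kappa_{t,H(t)}),\qquad\text{where}\quad \kappa_{t,\lambda}(s)=|t-s|^{\lambda-1/\alpha}-|s|^{\lambda-1/\alpha}.
\]
This is a \emph{linear multifractional stable motion} if $\alpha<2$, and a \emph{multifractional Brownian motion} if $\alpha=2$.
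\end{defn}

Fix $t_0\in U$ and $\gamma\in(0,1)$, and write $H_0=H(t_0)$. We assume throughout that, for some $\eta\in(0,1]$,
\begin{equation}\label{eq:hyp}
H(t)-H_0=O(|t-t_0|^\eta)\ \text{ as } t\to t_0,\qquad H_0<\eta\gamma,\qquad H_0\ne1/\alpha .
\end{equation}
Let $L\ge1$ be an integer and let $(a_0,\dots,a_K)$ be a nonzero real sequence with
\begin{equation}\label{eq:filter}
\sum_{p=0}^K p^qa_p=0\qquad\text{for } q=0,\dots,L .
\end{equation}
The parameter $n$ is a large real number, so that $n/2$ is also admissible. Let $\nu_n$ be the set of integers $k$ for which the points $k/n,\dots,(k+K)/n$ all lie in $U\cap[t_0-n^{-\gamma},t_0+n^{-\gamma}]$. Its cardinality satisfies $N_n\asymp n^{1-\gamma}$. For $-1/2<\beta<0$, set
\[
\triangle_{k,n}X=\sum_{p=0}^Ka_pX\Big(\frac{k+p}n\Big),\qquad
V_n(\beta)=\frac1{N_n}\sum_{k\in\nu_n}|\triangle_{k,n}X|^\beta,\qquad
W_n(\beta)=n^{\beta H_0}V_n(\beta).
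\]
The estimator of $H(t_0)$ is
\[
\widehat H_n(t_0)=\frac1\beta\log_2\frac{V_{n/2}(\beta)}{V_n(\beta)} .
\]
To estimate $\alpha$, fix $0<v<u<1/2$; the two powers used are $\beta_1=-u$ and $\beta_2=-v$. With $A(w)=\Gamma(\frac{1-w}2)/\big(\sqrt\pi\,\Gamma(1+\frac w2)\big)$, define for $x,y>0$
\[
\psi(x,y)=u\ln\frac{y}{A(v)}-v\ln\frac{x}{A(u)},\qquad
h(x)=u\ln\Gamma\Big(1+\frac vx\Big)-v\ln\Gamma\Big(1+\frac ux\Big).
\]
We check in Subsection \ref{sec:proof2} that $h$ is a bijection from $(0,\infty)$ onto $(-\infty,0)$. Let $\varphi$ be its inverse, extended by $0$ on $[0,\infty)$. The estimator of $\alpha$ is
\[
\widehat\alpha_n=\varphi\big(\psi(V_n(-u),V_n(-v))\big).
\]

\subsection{Estimation of the multifractional function \texorpdfstring{$H$}{H}}

The limit of $W_n(\beta)$ will be $M_{t_0,\beta}=m_\beta M_{t_0}^\beta$, where
\begin{equation}\label{eq:constants}
m_\beta=2^\beta A(-\beta)\,\Gamma\Big(1-\frac\beta\alpha\Big),\qquad
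M_{t_0}=\|\Phi\|_\alpha,\qquad
\Phi(x)=\sum_{p=0}^Ka_p|p-x|^{H_0-1/\alpha}.
\end{equation}
Put $\theta=\alpha(L+1-H_0)/2>0$. Our rate, which tends to $0$, is
\begin{equation}\label{eq:rate}
r_n=n^{\alpha(H_0-\eta\gamma)/2}+b(n^{1-\gamma}),\qquad\text{where}\quad
b(N)=\begin{cases}
N^{-1/2}&\text{if }\theta>1/2,\\
N^{-1/2}\ln N&\text{if }\theta=1/2,\\
N^{-\theta}&\text{if }\theta<1/2.
\end{cases}
\end{equation}

\begin{thm}\label{thm:H}
Let $0<\alpha\le2$ and $-1/2<\beta<0$, and assume \eqref{eq:hyp}. Then, as $n\to\infty$,
\begin{enumerate}
\item $\E\big(W_n(\beta)-M_{t_0,\beta}\big)^2=O(r_n^2)$, and hence $W_n(\beta)-M_{t_0,\beta}=\OP(r_n)$;
\item $\widehat H_n(t_0)-H(t_0)=\OP(r_n)$.
\end{enumerate}
In particular, both differences tend to $0$ in probability.
\end{thm}

The proof is in Subsection \ref{sec:proof1}.

\begin{remark}
In \cite{Dang}, $H$ is smooth and bounded above by a constant less than $\gamma$. The first two conditions of \eqref{eq:hyp} then hold with $\eta=1$. Three further points are needed to match the statements.
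\begin{enumerate}
\item[(a)] The condition $H_0\ne1/\alpha$ is tacit in \cite{Dang}, whose Remark 3.1 uses $M_{t_0}>0$, and it cannot be dropped. If $H_0=1/\alpha$, then $M_{t_0}=0$ and $M_{t_0,\beta}$ is undefined. If $H\equiv1/\alpha$, then $X$ itself vanishes.
\item[(b)] Our $M_{t_0,\beta}$ is the value used in \cite[Subsection 3.4]{Dang}. The factor $2^{\beta+1}$ in the definition of $C_\beta$ in that paper is a misprint for the $2^{\beta+1/2}$ of \cite{DI}.
\item[(c)] For $\alpha=2$, the normalization \eqref{eq:cf} is the one used in the computations of \cite{Dang}. Taking white noise of unit variance instead multiplies $W_n(\beta)$ and its limit by $2^{-\beta/2}$, and changes neither estimator.
\end{enumerate}
\end{remark}

We now take $\eta=1$ and check that $r_n=O(d_n)$, where $d_n$ is the rate of \cite{Dang}.

\subsubsection{Multifractional Brownian motion (\texorpdfstring{$\alpha=2$}{alpha=2})}
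Here $d_n=\max\{n^{H_0-\gamma},n^{(\gamma-1)/2}\}$. Since $\theta>1$, we have $r_n=n^{H_0-\gamma}+n^{(\gamma-1)/2}\le2d_n$. Thus Theorem \ref{thm:H} contains \cite[Theorem 2.1]{Dang}.

\subsubsection{Linear multifractional stable motion (\texorpdfstring{$0<\alpha<2$}{0<alpha<2})}
For large $n$, the six cases defining $d_n$ in \cite{Dang} amount to
\[
d_n=\max\{n^{\alpha(H_0-\gamma)/4},e_n\},\qquad
e_n=\begin{cases}
n^{(\gamma-1)/2}&\text{if }\theta>1,\\
n^{(\gamma-1)/2}\sqrt{\ln n}&\text{if }\theta=1,\\
n^{(\gamma-1)\theta/2}&\text{if }\theta<1.
\end{cases}
\]
The first term of $r_n$ is the square of $n^{\alpha(H_0-\gamma)/4}$. The second term equals $e_n$ if $\theta>1$. It is $o(e_n)$ if $\theta=1$, and also if $\theta<1$, because then $\min\{\theta,1/2\}>\theta/2$. Thus $r_n=O(d_n)$, and Theorem \ref{thm:H} contains \cite[Theorem 2.2]{Dang}. Moreover, $r_n=o(d_n)$ unless $d_n=n^{(\gamma-1)/2}$.

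The condition $\theta>1/2$ in \eqref{eq:rate} reads $H_0<L+1-1/\alpha$. It is also the condition for the central limit theorem of \cite{MOP}, which concerns the one-sided kernel and constant $H$.

\subsection{Estimation of the stable index \texorpdfstring{$\alpha$}{alpha}}

Since $r_n=O(d_n)$ when $\eta=1$, the next result contains \cite[Theorem 2.3]{Dang}.

\begin{thm}\label{thm:alpha}
Let $0<\alpha\le2$ and assume \eqref{eq:hyp}. Then $\widehat\alpha_n-\alpha=\OP(r_n)$. In particular, $\widehat\alpha_n\to\alpha$ in probability.
\end{thm}

The proof is in Subsection \ref{sec:proof2}.

\section{Proofs}\label{sec:proofs}

Constants $C$ may change from line to line, but never depend on $n$, $N$, $k$ or $j$.

\subsection{Auxiliary results}

Since $\alpha/2\le1$, we have $\big||x|^{\alpha/2}-|y|^{\alpha/2}\big|\le|x-y|^{\alpha/2}$ for real $x,y$. Together with the triangle inequality in $L^2$, this gives, for $f,g\in L^\alpha(\R)$,
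\begin{equation}\label{eq:root}
\Big|\|f\|_\alpha^{\alpha/2}-\|g\|_\alpha^{\alpha/2}\Big|
\le\big\||f|^{\alpha/2}-|g|^{\alpha/2}\big\|_2
\le\|f-g\|_\alpha^{\alpha/2}.
\end{equation}
In particular, $\|\cdot\|_\alpha^{\alpha/2}$ is subadditive. The first two lemmas concern arbitrary stable integrals.

\begin{lem}\label{lem:product}
Let $-1<\beta<0$, $\|f\|_\alpha=\|g\|_\alpha=1$ and $\rho=\int_\R|fg|^{\alpha/2}$. Then $\E|I(f)|^\beta=m_\beta$, with $m_\beta$ as in \eqref{eq:constants}. If $\rho<1$, then
\[
\E\big(|I(f)|^\beta|I(g)|^\beta\big)\le(1-\rho)^{2\beta/\alpha}\,m_\beta^2 .
\]
\end{lem}

\begin{proof}
Consider the positive measure $\mu(dy)=|\beta|\,y^{-\beta-1}dy/\Gamma(1-\beta/2)$ on $(0,\infty)$. Euler's integral gives $\int e^{-cy^q}\mu(dy)=c^{\beta/q}\,\Gamma(1-\beta/q)/\Gamma(1-\beta/2)$ for $c,q>0$. Let $Z,Z'$ be independent $\mathcal N(0,2)$ variables, independent of $M_\alpha$. Since $\E|Z|^\beta=2^\beta\Gamma(\frac{1+\beta}2)/\sqrt\pi$, the cases $q=2$ and $q=\alpha$ yield
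\begin{equation}\label{eq:mixture}
\int e^{-y^2x^2}\mu(dy)=|x|^\beta,\qquad
\int\E e^{-c|yZ|^\alpha}\mu(dy)=c^{\beta/\alpha}m_\beta ,
\end{equation}
where both sides of the first identity are infinite at $x=0$. From $e^{-x^2}=\E e^{ixZ}$ and \eqref{eq:cf}, we get
\begin{equation}\label{eq:swap}
\E e^{-y^2I(f)^2-y'^2I(g)^2}=\E e^{iyZI(f)+iy'Z'I(g)}=\E e^{-\|yZf+y'Z'g\|_\alpha^\alpha}.
\end{equation}
Take $y'=0$ and integrate against $\mu(dy)$. By Tonelli's theorem and \eqref{eq:mixture}, $\E|I(f)|^\beta=m_\beta$.

Next, for real $x,x'$, apply \eqref{eq:root} to $xf$ and $-x'g$ and expand the square:
\begin{equation}\label{eq:lower}
\|xf+x'g\|_\alpha^\alpha\ge|x|^\alpha+|x'|^\alpha-2\rho|xx'|^{\alpha/2}\ge(1-\rho)\big(|x|^\alpha+|x'|^\alpha\big).
\end{equation}
So \eqref{eq:swap} is at most $\E e^{-(1-\rho)|yZ|^\alpha}\,\E e^{-(1-\rho)|y'Z'|^\alpha}$. Integrating against $\mu(dy)\mu(dy')$ and using \eqref{eq:mixture} with $c=1-\rho$ gives the inequality.
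\end{proof}

\begin{lem}\label{lem:variance}
Let $-1/2<\beta<0$. There is $C=C(\alpha,\beta)$ such that, for every finite family $(f_k)$ in $L^\alpha(\R)$ with $\sigma_k=\|f_k\|_\alpha>0$,
\[
\var\Big(\sum_k|I(f_k)|^\beta\Big)\le C\,\Big\|\sum_k\sigma_k^{\beta-\alpha/2}|f_k|^{\alpha/2}\Big\|_2^2 .
\]
\end{lem}

\begin{proof}
Let $f,g,\rho$ be as in Lemma \ref{lem:product}. If $\rho\le1/2$, that lemma gives
\[
\cov\big(|I(f)|^\beta,|I(g)|^\beta\big)\le m_\beta^2\big((1-\rho)^{2\beta/\alpha}-1\big)\le C\rho .
\]
If $\rho>1/2$, the Cauchy--Schwarz inequality bounds this covariance by $m_{2\beta}\le2m_{2\beta}\,\rho$, and $m_{2\beta}$ is finite because $2\beta>-1$. By homogeneity, for all $k$ and $l$,
\[
\cov\big(|I(f_k)|^\beta,|I(f_l)|^\beta\big)\le C(\sigma_k\sigma_l)^{\beta-\alpha/2}\int_\R|f_k|^{\alpha/2}|f_l|^{\alpha/2}.
\]
Now sum over $k$ and $l$.
\end{proof}

The other two lemmas are deterministic estimates on the kernels.

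\begin{lem}\label{lem:freeze}
Let $T\ge1$ and $0<\delta<1/4$. There is $C$ such that
\[
\|\kappa_{t,\lambda}-\kappa_{t,\lambda'}\|_\alpha\le C|\lambda-\lambda'|
\qquad\text{for } |t|\le T \text{ and } \lambda,\lambda'\in[2\delta,1-2\delta].
\]
\end{lem}

\begin{proof}
For $s\notin\{0,t\}$ we have $\partial_\lambda\kappa_{t,\lambda}(s)=\ell(s-t)-\ell(s)$, where $\ell(x)=|x|^{\lambda-1/\alpha}\ln|x|$. Uniformly in $\lambda$, we have $|\ell(x)|\le C|x|^{\delta-1/\alpha}$ for $0<|x|\le3T$, and $|\ell'(x)|\le C|x|^{-\delta-1/\alpha}$ for $|x|\ge T$. Therefore
\[
|\partial_\lambda\kappa_{t,\lambda}(s)|\le
\begin{cases}
C\big(|s-t|^{\delta-1/\alpha}+|s|^{\delta-1/\alpha}\big)&\text{if }|s|\le2T,\\
C|s|^{-\delta-1/\alpha}&\text{if }|s|>2T.
\end{cases}
\]
The right-hand side does not depend on $\lambda$, and is bounded in $L^\alpha(ds)$ uniformly in $|t|\le T$. Apply the mean value theorem in $\lambda$ for each $s$.
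\end{proof}

\begin{lem}\label{lem:translates}
We have $0<M_{t_0}<\infty$. Moreover, with $G=|\Phi|^{\alpha/2}$, every set $\nu$ of $N\ge2$ integers satisfies
\[
\Big\|\frac1N\sum_{k\in\nu}G(\cdot-k)\Big\|_2\le C\,b(N).
\]
\end{lem}

\begin{proof}
The exponent $H_0-1/\alpha$ is nonzero and less than $1$. So $|\Phi'(x)|\to\infty$ as $x$ tends to any $p$ with $a_p\ne0$, which shows that $M_{t_0}>0$.

The function $G$ is locally square integrable, since $\alpha H_0>0$. For $|x|\ge2K$, expand $p\mapsto|p-x|^{H_0-1/\alpha}$ to order $L$ at $p=0$. By \eqref{eq:filter}, only the remainder contributes to $\Phi(x)$. Hence $|\Phi(x)|\le C|x|^{H_0-1/\alpha-L-1}$, that is, $G(x)\le C|x|^{-1/2-\theta}$. It follows that $M_{t_0}<\infty$, and that the pieces $G_j=G\mathbf 1_{[j,j+1)}$ satisfy $\|G_j\|_2\le C(1+|j|)^{-1/2-\theta}$ for all $j\in\mathbb Z$.

Write $G=\sum_{|j|<N}G_j+R$, so that $\|R\|_2\le CN^{-\theta}$. The integer translates of a given $G_j$ have disjoint supports, so an average of $N$ of them has norm $N^{-1/2}\|G_j\|_2$. An average of translates of $R$ has norm at most $\|R\|_2$. The norm in the statement is thus at most
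\[
CN^{-1/2}\sum_{j=1}^Nj^{-1/2-\theta}+CN^{-\theta}\le C\,b(N).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:H}}\label{sec:proof1}

\emph{Part 1.} Put $\varepsilon_n=n^{\alpha(H_0-\eta\gamma)/2}$, which tends to $0$. For $k\in\nu_n$ we have $n^{H_0}\triangle_{k,n}X=I(f_k)$, where
\[
f_k=n^{H_0}\sum_{p=0}^Ka_p\,\kappa_{\frac{k+p}n,\,H(\frac{k+p}n)} .
\]
Thus $W_n(\beta)=N_n^{-1}\sum_{k\in\nu_n}|I(f_k)|^\beta$. Let $g_k$ be defined like $f_k$, with $H$ replaced by the constant $H_0$. Since $\sum_pa_p=0$,
\[
g_k(s)=n^{1/\alpha}\Phi(ns-k),\qquad |g_k(s)|^{\alpha/2}=\sqrt n\,G(ns-k),\qquad \|g_k\|_\alpha=M_{t_0}.
\]
For large $n$, assumption \eqref{eq:hyp} gives $|H(\frac{k+p}n)-H_0|\le Cn^{-\eta\gamma}$. So Lemma \ref{lem:freeze} applies to each of the $K+1$ terms of $f_k-g_k$, and $\|f_k-g_k\|_\alpha^{\alpha/2}\le C\varepsilon_n$. Writing $\sigma_k=\|f_k\|_\alpha$, we get from \eqref{eq:root}
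\begin{equation}\label{eq:close}
\big|\sigma_k^{\alpha/2}-M_{t_0}^{\alpha/2}\big|\le\big\||f_k|^{\alpha/2}-|g_k|^{\alpha/2}\big\|_2\le C\varepsilon_n .
\end{equation}
In particular, for large $n$ all the $\sigma_k$ lie in a fixed compact subset of $(0,\infty)$.

For the mean, Lemma \ref{lem:product} and \eqref{eq:close} give
\[
\E W_n(\beta)=\frac{m_\beta}{N_n}\sum_{k\in\nu_n}\sigma_k^\beta=M_{t_0,\beta}+O(\varepsilon_n).
\]
For the variance, apply Lemma \ref{lem:variance}, in which the weights $\sigma_k^{\beta-\alpha/2}$ are bounded and multiply nonnegative functions. Then use \eqref{eq:close}, and finally Lemma \ref{lem:translates} after the substitution $x=ns$:
\[
\sqrt{\var W_n(\beta)}
\le C\Big\|\frac1{N_n}\sum_{k\in\nu_n}|f_k|^{\alpha/2}\Big\|_2
\le C\varepsilon_n+C\Big\|\frac1{N_n}\sum_{k\in\nu_n}|g_k|^{\alpha/2}\Big\|_2
\le C\big(\varepsilon_n+b(N_n)\big).
\]
Since $N_n\asymp n^{1-\gamma}$, the last two displays give $\E(W_n(\beta)-M_{t_0,\beta})^2=O(r_n^2)$. The bound in probability follows by Markov's inequality.

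\medskip\noindent
\emph{Part 2.} Suppose that random vectors $Y_n$ satisfy $Y_n-y=\OP(r_n)$, and that $F$ is Lipschitz on a neighbourhood of $y$. Then $Y_n$ lies in this neighbourhood with probability tending to $1$, so
\begin{equation}\label{eq:delta}
F(Y_n)-F(y)=\OP(r_n).
\end{equation}
By the definition of $W_n$,
\[
\widehat H_n(t_0)-H_0=\frac1\beta\big(\log_2W_{n/2}(\beta)-\log_2W_n(\beta)\big).
\]
We have $M_{t_0,\beta}>0$ and $r_{n/2}=O(r_n)$. By Part 1 and \eqref{eq:delta}, both logarithms therefore equal $\log_2M_{t_0,\beta}+\OP(r_n)$. \qed

\subsection{Proof of Theorem \ref{thm:alpha}}\label{sec:proof2}

The digamma function $\Psi=\Gamma'/\Gamma$ is strictly increasing on $(0,\infty)$, and $u>v$. Hence
\[
h'(x)=\frac{uv}{x^2}\Big(\Psi\Big(1+\frac ux\Big)-\Psi\Big(1+\frac vx\Big)\Big)>0 .
\]
As $x\to\infty$, $h(x)\to0$. As $x\to0$, Stirling's formula gives $h(x)\sim-(uv/x)\ln(u/v)\to-\infty$. So $h$ is a diffeomorphism from $(0,\infty)$ onto $(-\infty,0)$.

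For every $\tau>0$ we have $\psi(\tau^{-u}x,\tau^{-v}y)=\psi(x,y)$. Taking $\tau=n^{H_0}$, and then $\tau=2M_{t_0}$ together with \eqref{eq:constants}, we obtain
\[
\widehat\alpha_n=(\varphi\circ\psi)\big(W_n(-u),W_n(-v)\big),\qquad
\psi(M_{t_0,-u},M_{t_0,-v})=h(\alpha)<0 .
\]
Thus $\varphi\circ\psi$ is smooth near $(M_{t_0,-u},M_{t_0,-v})$ and takes the value $\alpha$ there. Part 1 of Theorem \ref{thm:H} and \eqref{eq:delta} now give $\widehat\alpha_n-\alpha=\OP(r_n)$. \qed

\end{document}
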